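\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oN}{\overline{N}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assum}[definition]{Assumption}

\begin{document}
\title{Recovery of tail classes by greedy Generalized Pareto regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
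\maketitle

\begin{abstract}
Generalized Pareto regression trees are used to divide a population into classes with different tail indices. We study whether the greedy algorithm that grows them finds these classes, from $n$ observations of $d$ covariates. The tail index is assumed to be a step function with a bounded number of cuts and separated values, whose maximum over any box is attained on a box, as for a tree with distinct leaf values. The covariates may be dependent but satisfy an overlap condition, and the tails satisfy a second-order condition with exponent $\beta$. Let $r$ be the ratio of the largest to the smallest index. If $r<1+2\beta$, we prove for finite samples that growing and pruning, with a suitable threshold and penalty, recover the classes up to $O(\log(nd))$ exceedances and estimate the index at a polynomial rate. No impurity decrease condition is assumed. The value $1+2\beta$ is sharp: above it, there is a model with two covariates in which no high threshold and no pruning give better than a logarithmic rate. Finally, refusing the splits whose two fitted indices are too close removes the restriction on $r$. When $\log d=n^{o(1)}$, Hill estimators computed in the resulting classes behave as if the classes were known.
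\end{abstract}

\noindent\textbf{Key words:} Extreme value theory; Regression trees; Greedy algorithms; Generalized Pareto distribution.

\section{Introduction}

Extreme value theory provides tools to assess events, such as major floods or very large insurance claims, that are seldom seen in the available data. By the theorem of Balkema and de Haan \citep{BdH} and Pickands \citep{Pickands}, the excesses of a heavy-tailed variable over a high threshold are approximately Generalized Pareto (GP), and the Peaks over Threshold method fits this distribution to them \citep{DS}. When covariates are observed, Farkas, Heranval, Lopez and Thomas \citep{FHLT}, following \citep{FLT}, take the GP log-likelihood as the splitting criterion of the CART algorithm \citep{CART}, in order to discover classes with different tail behaviors. Their deviation bounds compare the fitted tree with its population version on the same partition, and their result on pruning compares the selected tree with the best subtree of the maximal tree. This leaves open the question on which the use of the method rests: does the partition grown by the algorithm separate the true classes? The present paper addresses this question when the tail index is a step function.

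Other approaches to tail regression do not settle it. Parametric models \citep{WT,STW}, local polynomials \citep{BG} and additive models \citep{CD} rely on a prescribed form or on smoothness. Trees also enter gradient boosting \citep{gbex} and extremal random forests \citep{ERF}, but the consistency of the latter is proved for honest trees whose leaves are forced to shrink, whatever the criterion. Chen, Oesting and Zhou \citep{COZ} cluster a given list of variables by tail index, from the heaviest to the lightest, so that no partition of a covariate space has to be learned. Yang \citep{Yang} shows that the covariates of the exceedances concentrate where the tail is heaviest, and that this degrades tail index regression.

For least squares regression trees, the consistency of greedy growth is known under additivity \citep{SBV,KT}, submodularity \citep{SZ}, or a sufficient impurity decrease condition \citep{Chi,MW,XCT}, which postulates that every node admits a good split. Some condition is needed: Tan, Klusowski and Balasubramanian \citep{TKB} prove that CART requires a sample size exponential in the dimension to learn pure interactions. We show that, for tails, the concentration of the exceedances creates the good splits. Our results hold under the four assumptions of Section \ref{sec:not}: finitely many separated tail indices, a second-order condition with exponent $\beta$, a geometric condition satisfied by every partition into boxes with distinct indices, and an overlap condition on the covariates. Let $r$ be the ratio of the largest to the smallest index.
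\begin{enumerate}
\item If $r<1+2\beta$, or if the tails are proportional within each class, the algorithm of \citep{FHLT} with a suitable threshold and penalty recovers the classes. Each split of the pruned tree lies on a face of the heaviest class of its node, up to $O(\log(nd))$ exceedances. A sample size of order $\log d$ suffices, even for pure interactions (Theorem \ref{th:main} and Corollary \ref{cor:rate}). The geometric condition is necessary for this form of recovery (Proposition \ref{pr:nec}).
\item If $r>1+2\beta$, there is a model with two classes and two covariates in which the error is at least a negative power of $\log n$, for all high thresholds and all prunings (Theorem \ref{th:neg}).
\item One additional constraint on the splits gives recovery for every $r$ (Theorem \ref{th:guard}). If $\log d=n^{o(1)}$, the indices can then be estimated on the same data, with the rate and the limit law that would hold if the classes were known (Corollary \ref{cor:hill}).
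\end{enumerate}

Section \ref{sec:trees} describes the algorithm. The results are stated in Section \ref{sec:main} and illustrated by examples in Section \ref{sec:ex}. All proofs are in the Appendix.

\section{Regression trees for tail classes}\label{sec:trees}

\subsection{Extreme value regression}

Let $(\X_i,Y_i)_{1\le i\le n}$, $n\ge3$, be independent copies of $(\X,Y)\in\R^d\times\R$, and let $\oF(y\mid\x)=\PP(Y>y\mid\X=\x)$ be regularly varying with index $-1/\gamma_0(\x)<0$. Given a threshold $u$, an observation with $Y_i>u$ is called an \emph{exceedance}. For large $u$, its excess $Y_i-u$ is approximately GP with scale $u\gamma_0(\X_i)$ and shape $\gamma_0(\X_i)$. The GP log-likelihood is
\[
\phi(z,\theta)=-\log\sigma-\Big(1+\frac1\gamma\Big)\log\Big(1+\frac{\gamma z}{\sigma}\Big),\qquad \theta=(\sigma,\gamma)\in\Theta=\mathcal S\times\Gamma .
\]
Here $\Gamma=[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, and $\mathcal S$ is any interval, closed in $(0,\infty)$, that contains $u\Gamma$. In particular the scale may be left unconstrained.

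\subsection{GP regression trees}

A \emph{cut} $(j,t)$ divides a set into its parts where $x^{(j)}\le t$ and $x^{(j)}>t$. A \emph{box} is a product of $d$ intervals $(t,t']$, with possibly infinite endpoints. Its \emph{faces} are the cuts at its finite endpoints. A tree is obtained from the root $\R^d$ by applying cuts recursively, and a subtree always keeps the root. We write $N(S)$ for the number of exceedances with $\X_i\in S$.

\subsubsection{Growing step}

For a box $S$, let
\[
L(S)=\max_{\theta\in\Theta}\sum_{i=1}^n\phi(Y_i-u,\theta)\mathbf 1_{Y_i>u}\mathbf 1_{\X_i\in S},
\]
and let $\widehat\theta(S)=(\widehat\sigma(S),\widehat\gamma(S))$ be a maximizer. Fix an integer $m\ge1$ and a number $\tau\ge0$. A cut of $S$ into $S'$ and $S''$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\min\{N(S'),N(S'')\}\ge m\qquad\text{and}\qquad|\widehat\gamma(S')-\widehat\gamma(S'')|\ge\tau .
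\end{equation}
Its \emph{gain} is $L(S')+L(S'')-L(S)$. Starting from the root, each node is split by an admissible cut of maximal gain, with ties broken arbitrarily, until no admissible cut remains. The result is the maximal tree $T_{\max}$. The algorithm of \citep{FHLT} is the case $\tau=0$. Positive values of $\tau$ are considered only in Section \ref{sec:guard}.

\subsubsection{Pruning step}

A tree $T$ with $|T|$ leaves defines the estimator $\widehat\gamma_T$, equal to $\widehat\gamma(S)$ on each leaf $S$. For a penalty $\lambda>0$, the pruned tree $\widehat T$ maximizes
\[
\sum_{S\text{ leaf of }T}L(S)-\lambda|T|
\]
over the subtrees of $T_{\max}$. Errors are measured in the norm $\|\cdot\|_2$ of $L^2(\PP_\X)$, where $\PP_\X$ is the law of $\X$. A light-tailed class therefore counts in proportion to its size in the population, however few exceedances it produces.

\subsection{Comparison with least squares trees}

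A least squares tree sees only the average response in each child, and the contributions of different classes to these averages may cancel. Above a common threshold, a class of index $\gamma$ supplies of the order of $nu^{-1/\gamma}$ exceedances. Different classes then contribute on different scales. The fit in a node is governed by its heaviest class, and a large gain requires a child from which this class is nearly absent. Reweighting a sample to reveal interactions to a greedy tree is the idea of the skewing method of Page and Ray \citep{PR}. Here the threshold performs the reweighting.

The same imbalance has a cost. A slight variation of the GP approximation error inside the heaviest class may be worth more likelihood than an entire light class. The results below compare these two effects.

\section{Main results}\label{sec:main}

\subsection{Notations and assumptions}\label{sec:not}

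Let $\mathcal C$ be a set of at most $J$ cuts, unknown to the statistician. A \emph{grid box} is a box whose faces belong to $\mathcal C$, and a \emph{cell} is a minimal nonempty grid box. A set is \emph{charged} if it has positive $\PP_\X$-probability.

\begin{assum}\label{a:class}
The function $\gamma_0$ is constant on each cell. Its distinct values $\gamma_1>\dots>\gamma_K$ on the charged cells belong to $\Gamma$, and are at distance at least $\delta\in(0,1]$ from each other and from the endpoints of $\Gamma$.
\end{assum}

The sets $R_a=\{\gamma_0=\gamma_a\}$ are the \emph{classes}. We put $\alpha_a=1/\gamma_a$ and $r=\gamma_1/\gamma_K$. The next assumption is a second-order condition of von Mises type, as in \citep{BT}. It requires no regularity in $\x$.

\begin{assum}\label{a:tail}
There are $\beta>0$ and $M\ge1$ such that, for $\x\in R_a$, the conditional law of $Y$ has a density $f(\cdot\mid\x)$ on $[M,\infty)$, and for $y\ge M$,
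\[
\frac1M\le y^{\alpha_a}\oF(y\mid\x)\le M,\qquad\Big|\frac{yf(y\mid\x)}{\oF(y\mid\x)}-\alpha_a\Big|\le My^{-\beta\alpha_a}.
\]
\end{assum}

A charged grid box is \emph{pure} if all its charged cells belong to one class. The \emph{peak} $B(A)$ of a charged grid box $A$ is the smallest grid box that contains those charged cells of $A$ on which $\gamma_0$ is largest.

\begin{assum}\label{a:peak}
The peak of every charged grid box is pure.
\end{assum}

This holds whenever each class is a grid box, in particular when $\gamma_0$ is a tree with distinct leaf values. The last assumption says that no single covariate can isolate a class except through the cuts of $\mathcal C$.

\begin{assum}\label{a:over}
There is $\kappa\in(0,1)$ such that every charged cell $Q=\prod_jQ_j$ satisfies $\PP(\X\in Q)\ge\kappa$ and the following. For every $j\le d$ and every interval $I\subset Q_j$ having an endpoint $e$ in common with $Q_j$,
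\[
\PP(\X\in Q,\ X^{(j)}\in I)\ge
\begin{cases}\kappa\,\PP(X^{(j)}\in I)&\text{if $e$ is finite},\\ \kappa\,\PP(X^{(j)}\in I)^{1/\kappa}&\text{otherwise}.\end{cases}
\]
\end{assum}

Unless stated otherwise, constants depend only on $(\Gamma,J,\delta,\beta,M,\kappa)$, and not on $n$, $d$ or $u$. Define
\[
\Lambda=\log(nd),\quad n_a=nu^{-\alpha_a},\quad\psi=u^{-\beta\alpha_1},\quad\eta=u^{-\delta/\gamma_{\max}^2},\quad\varepsilon=\psi+\eta+\sqrt{\Lambda/n_K}.
\]
The number of exceedances in class $a$ is of order $n_a$, and $n_{a+1}\le\eta n_a$ for $u\ge1$.

We also need to measure how much the law of the excess varies inside a class. For an exceedance, let $V=\log(Y/u-1)$. Let $P_\x$ and $P_a$ be its laws given $\X=\x$ and given $\X\in R_a$. With $\mathcal W(P,P')=\sup|Pg-P'g|$, the supremum being over $1$-Lipschitz functions $g$, let
\[
\omega=\max_a\,\sup_{\x\in R_a}\mathcal W(P_\x,P_a).
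\]
For large $u$, one always has $\omega\le C\psi$ (Lemma \ref{l:coup}). Moreover $\omega=0$ if the tails are \emph{proportional within classes}, that is, if $\oF(y\mid\x)=c(\x)\oF_a(y)$ for $\x\in R_a$ and $y\ge M$.

\begin{definition}\label{d:rec}
A tree recovers the classes with error $x$ if moving its cuts, without changing the covariates on which they act, turns it into a tree $T^*$ such that:
\begin{enumerate}
\item[(a)] the nodes of $T^*$ are charged grid boxes, and its leaves are exactly its pure nodes;
\item[(b)] each internal node $A$ of $T^*$ is cut along a face of $B(A)$;
\item[(c)] corresponding nodes $S$ and $A$ of the two trees satisfy $N(S\triangle A)\le x$.
\end{enumerate}
\end{definition}

Such a tree has depth at most $J$ and uses only the covariates that appear in $\mathcal C$. A class may be spread over several of its leaves.

\subsection{Consistency of the growing and pruning steps}

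\begin{theorem}\label{th:main}
Let Assumptions \ref{a:class} to \ref{a:over} hold, and let $\tau=0$. There are constants $c_0,C_0>0$ such that, if
\begin{equation}\label{eq:A}
\varepsilon\le c_0\qquad\text{and}\qquad m+n_1\omega^2\le c_0n_K,
\end{equation}
then, with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(i)] $T_{\max}$ has a subtree $T^\circ$ that recovers the classes with error $C_0\Lambda$;
\item[(ii)] $\widehat T=T^\circ$ for every penalty such that $C_0(\Lambda+n_1\omega^2)\le\lambda\le c_0n_K$;
\item[(iii)] for every penalty such that $C_0\Lambda\le\lambda\le c_0n_K$, the tree $\widehat T$ contains $T^\circ$ and
\[
\|\widehat\gamma_{\widehat T}-\gamma_0\|_2^2\le C_0\Big(\frac{\Lambda}{n_K}+\psi^2\Big).
\]
\end{enumerate}
\end{theorem}

The same data are used to grow, prune and fit the tree. The bound in (iii) is the sum of the variance in the lightest class and of the squared bias in the heaviest one. Balancing these terms gives the following rate.

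\begin{corollary}\label{cor:rate}
Let Assumptions \ref{a:class} to \ref{a:over} hold. Suppose that $r<1+2\beta$, or that the tails are proportional within classes. Take $\tau=0$, $m=1$ and $u=(n/\Lambda)^{\gamma_1/(r+2\beta)}$. If $\Lambda/n$ is below a constant, which may also depend on $r$, then \eqref{eq:A} holds, both ranges of penalties in Theorem \ref{th:main} are nonempty, and the bound in (iii) becomes
\[
\|\widehat\gamma_{\widehat T}-\gamma_0\|_2\le C\Big(\frac{\log(nd)}{n}\Big)^{\beta/(r+2\beta)}.
\]
\end{corollary}

Both results are proved in Section \ref{p:main}. The next one, proved in Section \ref{p:nec}, shows that any violation of Assumption \ref{a:peak} defeats conclusion (i) for some design. It concerns recovery in the sense of Definition \ref{d:rec}, and does not assert inconsistency.

\begin{proposition}\label{pr:nec}
Suppose that Assumption \ref{a:class} holds and that some peak $B$ is not pure. Let $a<b$ be the two heaviest classes among its charged cells. There is a design on these cells, with one additional binary covariate, that satisfies Assumption \ref{a:over} and has the following property. Let $\oF(y\mid\x)=y^{-1/\gamma_0(\x)}$ for $y\ge1$, so that the additional covariate is irrelevant. If $\tau=0$, $m=1$, $u\to\infty$ and $n_b^2/(n_a\log n)\to\infty$, then the root is split on the additional covariate with probability tending to one.
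\end{proposition}

\subsection{Misspecification bias and the critical ratio}

The restriction $r<1+2\beta$ comes from the term $n_1\omega^2$ in \eqref{eq:A}. It reflects an actual failure of the algorithm. Let $\mathcal U_n$ be either $\{Y_1,\dots,Y_n\}$, which covers all empirical quantiles, or a deterministic set of at most $n$ thresholds.

\begin{theorem}\label{th:neg}
Let $\beta>0$, and let $\gamma_1,\gamma_2$ be interior points of $\Gamma$ with $\gamma_1/\gamma_2>1+2\beta$. There is a law of $(\X,Y)$ with two independent covariates, one cut, and indices $\gamma_1,\gamma_2$, which satisfies Assumptions \ref{a:class} to \ref{a:over} and has the following property for some $u_0,p>0$. With probability tending to one, simultaneously for all $m\ge1$ and all $u\in\mathcal U_n\cap[u_0,\infty)$, the tree grown with $\tau=0$ satisfies:
\begin{enumerate}
\item[(i)] if $u\ge(\log n)^p$, then $\|g-\gamma_0\|_2\ge(\gamma_1-\gamma_2)/3$ for every function $g$ that is constant on the leaves of $T_{\max}$;
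\item[(ii)] $\|\widehat\gamma_T-\gamma_0\|_2\ge(\log n)^{-p}$ for every subtree $T$ of $T_{\max}$.
\end{enumerate}
\end{theorem}

In this model $\gamma_0$ depends on a single binary covariate. The algorithm keeps splitting on the other covariate, which affects only the second-order term, until the light class has no exceedance left in most nodes. By (i), no stopping rule, cross-validation or refitting of the leaves can correct this. The proof is in Section \ref{p:neg}.

\subsection{A splitting rule valid for every ratio}\label{sec:guard}

The harmful splits have a large gain but change the fitted index very little. The second condition in \eqref{eq:adm} excludes them.

\begin{theorem}\label{th:guard}
Let Assumptions \ref{a:class} to \ref{a:over} hold. There are constants $c_0,C_0>0$ such that, if
\begin{equation}\label{eq:B}
0<\tau\le\delta/2,\qquad\varepsilon\le c_0\tau,\qquad\frac{\Lambda}{c_0\tau^2}\le m\le c_0n_K,
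\end{equation}
then the following holds with probability at least $1-n^{-2}$. The tree $T_{\max}$ itself recovers the classes with error $C_0\Lambda$. Merging the leaves whose fitted indices differ by less than $\tau$ gives exactly $K$ sets $\widehat R_1,\dots,\widehat R_K$, numbered by decreasing index, and
\[
N(\widehat R_a\triangle R_a)\le C_0\Lambda,\qquad\PP_\X(\widehat R_a\triangle R_a)\le C_0\Lambda/n_K,\qquad a=1,\dots,K.
\]
\end{theorem}

One can therefore learn the classes at a low threshold, and then estimate each index at its own high threshold. Let $\widetilde\gamma_a$ be the Hill estimator \citep{Hill} based on the $k+1$ largest responses in $\widehat R_a$, and let $\widetilde\gamma=\sum_a\widetilde\gamma_a\mathbf 1_{\widehat R_a}$. Let $\gamma_a^{\rm or}$ be the same statistic computed in the true class $R_a$.

\begin{corollary}\label{cor:hill}
Let Assumptions \ref{a:class} to \ref{a:over} hold with fixed constants and fixed $K$, and let $\Lambda=n^{o(1)}$. Grow the tree with $u=\log n$, $\tau=1/\log\log n$ and $m=\lceil\sqrt n\rceil$. If $k/\Lambda^2\to\infty$ and $k=O(n^{2\beta/(2\beta+1)})$, then
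\[
\widetilde\gamma_a-\gamma_a^{\rm or}=O_\PP(\Lambda/k)=o_\PP(k^{-1/2}),\qquad a=1,\dots,K.
\]
If moreover $k=o(n^{2\beta/(2\beta+1)})$, then $\sqrt k\,(\widetilde\gamma_a/\gamma_a-1)_{a\le K}$ converges in law to a standard Gaussian vector. If $k\asymp n^{2\beta/(2\beta+1)}$, then $\|\widetilde\gamma-\gamma_0\|_2=O_\PP(n^{-\beta/(2\beta+1)})$.
\end{corollary}

The last rate is the best attainable one for a single tail index without covariates \citep{HW}. The tuning of the tree uses no unknown quantity. Only the choice of $k$ depends on $\beta$, as it does without covariates. The proofs are in Section \ref{p:guard}.

\section{Examples}\label{sec:ex}

\paragraph{(i) Designs.} Assumption \ref{a:over} holds if $\PP(\X\in Q)\ge\kappa$ and $\PP(\X\in Q\mid X^{(j)})\ge\kappa$ on $\{X^{(j)}\in Q_j\}$, for all $j$ and all charged cells $Q$. This covers independent covariates, discrete or continuous, and densities bounded above and below on $[0,1]^d$. It also covers any design with finite support, if $\mathcal C$ separates all values of each covariate. By Lemma \ref{l:gauss}, the assumption holds in every dimension for centered Gaussian covariates whose covariance has eigenvalues bounded away from $0$ and $\infty$.

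\paragraph{(ii) The step model of \citep{FHLT}.} Here $X$ is uniform on $[0,1]$, $\oF(y\mid x)=(1+y^{1/\gamma_0(x)})^{-1}$, and $\gamma_0$ takes the values $1/2$, $1$ and $3/2$ on three intervals. Thus $\beta=1$, $r=3$ and $\omega=0$. Corollary \ref{cor:rate} gives the rate $(\log n/n)^{1/5}$ for the original algorithm, and Corollary \ref{cor:hill} gives $n^{-1/3}$.

\paragraph{(iii) A pure interaction.} Let $\X$ be uniform on $\{-1,1\}^d$, and let
\[
h(\x)=4x^{(1)}x^{(2)}+2x^{(2)}x^{(3)}+x^{(1)}x^{(2)}x^{(3)} .
\]
This function has no main effect. If it is the mean of the response, least squares CART needs $\exp(\Omega(d))$ observations to learn it \citep{TKB}. However, $h$ takes eight distinct values on eight boxes. If $Y$ is conditionally Pareto with $\gamma_0=1+h/10$, the GP tree recovers these boxes from $O(\log d)$ observations.

\paragraph{(iv) Several perils.} Consider a sum of independent Pareto losses with indices $\gamma_1>\dots>\gamma_K$, the $a$th being incurred only when $\X$ lies in a grid box $B_a$, with $B_K=\R^d$. Its tail index is $\gamma_0=\max_a\gamma_a\mathbf 1_{B_a}$. The boxes may overlap, so the classes need not be boxes. Assumption \ref{a:peak} still holds: if $a$ is the heaviest class charged in $A$, then $B(A)$ is contained in $A\cap B_a$, which is pure.

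\section{Conclusion}

Under Assumptions \ref{a:class} to \ref{a:over}, a suitably tuned GP regression tree finds the tail classes when the ratio of the extreme indices is below $1+2\beta$, and it can miss them when the ratio is larger. A lower bound on the change of fitted index at each split removes this restriction, and the selection of the classes then has no first-order effect on the estimation of their indices.

Several questions remain. For the original algorithm, we do not settle the critical case $r=1+2\beta$ with non-proportional tails. Our constants grow quickly with $J$ and $1/\delta$, so close indices may require very high thresholds, and continuous tail index functions are not covered. It would also be useful to know whether random forests inherit the phenomena described here.

\appendix

\section{Proofs}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $c_0$. We write $x\ll y$ if $x/y$ is bounded by a quantity that tends to $0$ with $c_0$. The constant $c_0$ is fixed last. Sections \ref{p:conc} and \ref{p:dev} and Lemmas \ref{l:coup} and \ref{l:lik} use only Assumptions \ref{a:class} and \ref{a:tail} and the smallness of $\psi$. Their constants do not depend on the design.

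We use the coordinates $\theta=(s,\alpha)$, where $\alpha=1/\gamma$ and $s=\log\{\sigma/(\gamma u)\}$. Then $\phi(Y-u,\theta)=\ell_\theta(V)-\log u$, with
\[
\ell_\theta(v)=\log\alpha-s-(1+\alpha)\log(1+\ee^{v-s}).
\]
The term $\log u$ affects neither growing nor pruning, and we drop it from $L$. Let
\[
\varrho(\theta,\theta')=\min\{1,|s-s'|+|\alpha-\alpha'|\}.
\]
The exact Pareto parameter of class $a$ is $\theta_a^0=(0,\alpha_a)$, and $\theta_a^*$ denotes the maximizer of $P_a\ell_\theta$. Put $\mathcal K_a(\theta)=P_a(\ell_{\theta_a^*}-\ell_\theta)$. The properties of these objects are collected in Lemma \ref{l:lik}.

For a set $S$, let $\sum_Sg$ be the sum of $g(V_i)$ over the exceedances in $S$. Let $\oN_a(S)=N(S\setminus R_a)$ and $\nu(S)=n\PP(\X\in S,Y>u)$. By Assumption \ref{a:tail},
\begin{equation}\label{eq:nu}
M^{-1}n_a\PP_\X(S)\le\nu(S)\le Mn_a\PP_\X(S)\qquad\text{for }S\subset R_a .
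\end{equation}
Almost surely, no observation falls in an uncharged cell.

\subsection{Concentration inequalities}\label{p:conc}

We use the relative Vapnik--Chervonenkis inequality, see \citep[Theorem 5.1]{BBL}.

\begin{proposition}\label{pr:vc}
Let $P_n$ be the empirical law of $n$ independent observations from $P$. Consider a class of sets that induces at most $\mathfrak s$ subsets on any $2n$ points, and let $x=\log(8\mathfrak s/\pi)$ with $0<\pi<1$. With probability at least $1-\pi$, every set $U$ of the class satisfies
\[
|P_n(U)-P(U)|\le2\sqrt{x\max\{P_n(U),P(U)\}/n}.
\]
\end{proposition}

With suprema over $1$-Lipschitz functions, define
\[
D(S)=\sup_g\Big|\sum_{i:\,\X_i\in S,\,Y_i>u}\{g(V_i)-P_{\X_i}g\}\Big|,\qquad D_a(S)=\sup_g\Big|\sum\nolimits_Sg-N(S)P_ag\Big| .
\]

\begin{lemma}\label{l:event}
With probability at least $1-n^{-2}$, there are numbers $\xi(S)\ge1$ such that $D(S)\lesssim\sqrt{N(S)\xi(S)}+\xi(S)$ for every box $S$, and such that the following holds. For every $q$, every tree with leaves $S_1,\dots,S_q$, and every union $U$ of these leaves,
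\begin{equation}\label{eq:event}
\sum_{l=1}^q\xi(S_l)\lesssim q\Lambda,\qquad|N(U)-\nu(U)|\lesssim\sqrt{q\Lambda\nu(U)}+q\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Trees with $q$ leaves induce at most $\{4d(2n+1)\}^q$ partitions of $2n$ points, and each partition has at most $2^q$ unions. The second bound in \eqref{eq:event} follows from Proposition \ref{pr:vc}, applied to the sets $U\times(u,\infty)$ with $\pi=2^{-q-1}n^{-2}$.

For the other bounds, condition on $(\X_i,\mathbf 1_{Y_i>u})_{i\le n}$. The $V_i$ are then independent, with distribution functions $F_i$ whose tails are uniformly exponential by Lemma \ref{l:coup}. For a fixed set of $N$ exceedances,
\[
\mathbb E D\le\mathbb E\int\Big|\sum_i\{\mathbf 1_{V_i\le v}-F_i(v)\}\Big|\dd v\le\int\Big(\sum_iF_i(v)\{1-F_i(v)\}\Big)^{1/2}\dd v\lesssim\sqrt N .
\]
The variable $D$ is $1$-Lipschitz in each $V_i$, so the increments of its Doob martingale are bounded by $|V_i|+\mathbb E|V_i|$. Their conditional Laplace transforms at $h$ are thus at most $\exp(Ch^2)$ for $|h|\le1/C$. Chernoff's bound gives a constant $C_1$ such that $\PP\{D>C_1(\sqrt{Nx}+x)\}\le\ee^{-x}$ for $x\ge1$.

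Let $\xi$ be the least $x\ge1$ such that $D\le C_1(\sqrt{Nx}+x)$. Then $\mathbb E\ee^{\xi/2}\le3$, and disjoint sets of exceedances have independent values of $\xi$. For a fixed partition, $\PP\{\sum_l\xi(S_l)>y\}\le3^q\ee^{-y/2}$. Take $y=Cq\Lambda$ with $C$ large, and sum over the partitions and over $q$.
\end{proof}

From now on we work on this event. Call a set \emph{simple} if it is a Boolean combination of at most $3J+3$ cuts. Such a set is a union of leaves of a tree of bounded size, and a simple box is a leaf of such a tree. Hence, for simple boxes $S$ and simple sets $U$,
\begin{equation}\label{eq:simple}
\xi(S)\lesssim\Lambda,\qquad N(U)\lesssim\nu(U)+\Lambda,\qquad\nu(U)\lesssim N(U)+\Lambda .
\end{equation}

\begin{remark}\label{r:unif}
Given $(\X_i,Y_i)$, the exceedances of $u=Y_i$ come from a sample of size $n-1$ with a fixed threshold. By a union bound, Lemma \ref{l:event} holds with probability $1-O(1/n)$ simultaneously for all large $u\in\mathcal U_n$, with $n-1$ in place of $n$ when $\mathcal U_n$ is random. Theorems \ref{th:main} and \ref{th:guard} therefore also cover a data-driven choice among the thresholds of $\mathcal U_n$ that satisfy their conditions.
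\end{remark}

\subsection{Deviation results}\label{p:dev}

Let $H_a(S)=L(S)-\sum_S\ell_{\theta_a^*}\ge0$. For any $a$, the gain of a cut equals $H_a(S')+H_a(S'')-H_a(S)$.

\begin{lemma}\label{l:dev}
Let $S$ be a box with $N=N(S)\ge1$, let $a\le K$, and let $\varrho=\varrho(\widehat\theta(S),\theta_a^*)$. Then
\begin{align}
D_a(S)&\lesssim\oN_a(S)+\sqrt{N\xi(S)}+\xi(S)+N\omega,\label{eq:D}\\
H_a(S)&\lesssim\varrho\,D_a(S),\label{eq:H}\\
H_a(S)+N\varrho^2&\lesssim\oN_a(S)^2/N+\xi(S)+N\omega^2.\label{eq:star}
\end{align}
\end{lemma}

\begin{proof}
The distance $\mathcal W(P_\x,P_a)$ is at most $\omega$ on $R_a$ and is bounded elsewhere, which gives \eqref{eq:D}. By Lemma \ref{l:lik} (a) and (b),
\[
H_a(S)\le-N\mathcal K_a(\widehat\theta(S))+C\varrho D_a(S)\le-cN\varrho^2+C\varrho D_a(S).
\]
This gives \eqref{eq:H}. For \eqref{eq:star}, insert \eqref{eq:D}, bound $\varrho\xi(S)$ by $\xi(S)$, and apply $C\varrho x\le cN\varrho^2/2+C'x^2/N$ to the sum $x$ of the other three terms.
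\end{proof}

\subsection{Analysis of one split}

The following proposition is the main step. Its last part adapts the usual argument that localizes a change point, see \citep{Hinkley}.

\begin{proposition}\label{pr:split}
Let Assumptions \ref{a:class} to \ref{a:over} hold, together with either $\tau=0$ and \eqref{eq:A}, or \eqref{eq:B}. Let $S$ be a node of depth less than $J$, and let $A$ be a charged grid box that is not pure, with $N(S\triangle A)\lesssim\Lambda$. Then $S$ has an admissible cut, and every admissible cut $(j,t)$ of maximal gain has gain $\gtrsim n_K$. Moreover, $B(A)$ has a face $(j,e)$ which divides $A$ into two charged boxes, and such that the part $U$ of $S$ between the cuts $(j,t)$ and $(j,e)$ satisfies $N(U)\lesssim\Lambda$.
\end{proposition}

\begin{proof}
Let $a<b$ be the two heaviest classes charged in $A$, and let $B=B(A)$. All sets below are simple. Note that $\omega\lesssim\varepsilon$ and $\Lambda\le\varepsilon^2n_K$. By \eqref{eq:nu} and \eqref{eq:simple}, a charged cell $Q\subset A$ of class $b'$ satisfies $N(S\cap Q)\gtrsim n_{b'}$, and
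\begin{equation}\label{eq:counts}
N(S)\asymp n_a,\qquad\oN_a(S)\lesssim n_b\le\eta n_a,\qquad N(S\setminus(R_a\cup R_b))\lesssim\varepsilon n_b .
\end{equation}
With Lemma \ref{l:dev}, this gives two facts about a simple box $\widetilde S\subset S$.
\begin{enumerate}
\item[(F1)] If $N(\widetilde S)\gtrsim n_a$, then $\varrho(\widehat\theta(\widetilde S),\theta_a^*)\lesssim\varepsilon$.
\item[(F2)] If $N(\widetilde S)\gtrsim n_b$ and $\widetilde S\cap B=\emptyset$, then $D_b(\widetilde S)\lesssim\varepsilon N(\widetilde S)$ and $\varrho(\widehat\theta(\widetilde S),\theta_b^*)\lesssim\varepsilon$.
\end{enumerate}
For (F2), observe that the exceedances of class $a$ in $\widetilde S$ lie outside $A$, so that $\oN_b(\widetilde S)\lesssim\varepsilon n_b$.

\medskip\noindent\textbf{Step 1: some cut has a large gain.}
Call a face of $B$ \emph{good} if the part $\widetilde S$ of $S$ on the side opposite to $B$ has $N(\widetilde S)\gtrsim n_b$. The other part contains $S\cap B$. By (F1) and (F2), the two fitted indices are within $O(\varepsilon)$ of $\gamma_a$ and $\gamma_b$. Since $\tau\le\delta/2$ and $m\ll n_b$, a good face is admissible. Using the parameter $\theta_b^*$ on $\widetilde S$ and $\widehat\theta(S)$ on the other part, its gain is at least
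\[
\sum\nolimits_{\widetilde S}(\ell_{\theta_b^*}-\ell_{\widehat\theta(S)})\ge N(\widetilde S)\mathcal K_b(\widehat\theta(S))-CD_b(\widetilde S)\gtrsim n_b .
\]
A good face exists. Indeed, by Assumption \ref{a:peak}, a charged cell of class $b$ in $A$ is disjoint from $B$, and is therefore separated from $B$ by one of its faces.

\medskip\noindent\textbf{Step 2: the best cut isolates a small and lighter child.}
Let $(j,t)$ be an admissible cut of maximal gain $G$, so that $G\gtrsim n_b$. Let $S'$ be the child with more exceedances and $S''$ the other, with fitted parameters $\theta'$ and $\theta''$. By (F1), $\varrho(\theta',\theta_a^*)\lesssim\varepsilon$. We first show that
\begin{equation}\label{eq:step2}
H_a(S'')\gtrsim n_b\qquad\text{and}\qquad N(S'')\omega^2\ll n_b .
\end{equation}
Under \eqref{eq:A}, the second bound is immediate. Moreover \eqref{eq:star} gives $H_a(S')\lesssim n_b^2/n_a+\Lambda+n_a\omega^2\ll n_b$. Since $G\le H_a(S')+H_a(S'')$, the first bound follows.

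Under \eqref{eq:B}, admissibility gives $\varrho(\theta'',\theta_a^*)\gtrsim\tau$. By \eqref{eq:star},
\[
\tau\lesssim n_b/N(S'')+\sqrt{\Lambda/m}+\omega .
\]
The last two terms are $\ll\tau$. Hence $N(S'')\lesssim n_b/\tau$, which gives the second bound in \eqref{eq:step2}. Since $L(S)\ge\sum_S\ell_{\theta'}$,
\[
G\le\sum\nolimits_{S''}(\ell_{\theta''}-\ell_{\theta'})=H_a(S'')+\sum\nolimits_{S''}(\ell_{\theta_a^*}-\ell_{\theta'}).
\]
By Lemma \ref{l:lik} (a) and (c), the last sum is $\lesssim\varepsilon\{N(S'')+D_a(S'')\}\lesssim\varepsilon n_b/\tau\ll n_b$. This proves \eqref{eq:step2} in both cases.

By \eqref{eq:step2} and \eqref{eq:star}, $\oN_a(S'')^2/N(S'')\gtrsim n_b$. We also have $\oN_a(S'')\le N(S'')$ and $\oN_a(S'')\lesssim n_b$. This gives the first two of the bounds
\begin{equation}\label{eq:child}
\oN_a(S'')\gtrsim n_b,\qquad N(S'')\lesssim n_b,\qquad\varrho(\theta'',\theta_a^*)\gtrsim1 .
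\end{equation}
They imply $D_a(S'')\lesssim n_b$, and the third bound follows from \eqref{eq:H} and \eqref{eq:step2}.

\medskip\noindent\textbf{Step 3: the best cut lies on a face.}
Assume that $S''=S\cap\{x^{(j)}>t\}$, the other case being symmetric. Let $e\le+\infty$ be the upper endpoint of the $j$th side of $B$.

\emph{Case $t<e$.} Here $U=S\cap\{t<x^{(j)}\le e\}\subset S''$. By minimality, $B$ contains a charged cell $Q$ of class $a$ whose $j$th side is of the form $(e',e]$. If $t\le e'$, then $N(S'')\ge N(S\cap Q)\gtrsim n_a$, which contradicts \eqref{eq:child}. So $(t,e]\subset Q_j$. Let $\pi=\PP(t<X^{(j)}\le e)$. By \eqref{eq:nu} and \eqref{eq:simple},
\begin{equation}\label{eq:slab}
n_a\PP(\X\in Q,\ t<X^{(j)}\le e)\lesssim N(U)+\Lambda,\qquad\oN_a(U)\lesssim n_b\pi+\Lambda .
\end{equation}
Since $N(U)\lesssim n_b$, Assumption \ref{a:over} gives $\pi^{1/\kappa}\lesssim\eta$, and hence $\oN_a(U)\ll n_b$. By \eqref{eq:child}, $N(S''\setminus U)\gtrsim n_b$. Thus $e$ is finite and $(j,e)$ is a good face. The first case of Assumption \ref{a:over} now applies, and \eqref{eq:slab} gives $\oN_a(U)\lesssim\eta N(U)+\Lambda$.

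The cut $(j,e)$ is admissible, so moving $U$ from $S''$ to $S'$ while keeping the parameters $\theta'$ and $\theta''$ cannot increase the likelihood. Therefore
\[
0\ge\sum\nolimits_U(\ell_{\theta'}-\ell_{\theta''})\ge N(U)\{\mathcal K_a(\theta'')-\mathcal K_a(\theta')\}-CD_a(U).
\]
Here $\mathcal K_a(\theta'')\gtrsim1$ by \eqref{eq:child}, and $\mathcal K_a(\theta')\lesssim\varepsilon$. By \eqref{eq:D}, we get $N(U)\lesssim\varepsilon N(U)+\sqrt{N(U)\Lambda}+\Lambda$. Hence $N(U)\lesssim\Lambda$.

\emph{Case $t\ge e$.} Here $U=S\cap\{e<x^{(j)}\le t\}\subset S'$. The face $(j,e)$ is good, since $S''$ lies beyond it, and $\varrho(\theta'',\theta_b^*)\lesssim\varepsilon$ by (F2). All but $O(\Lambda)$ exceedances of $U$ belong to classes $b'\ge b$. For $\x$ in these classes, $P_\x(\ell_{\theta''}-\ell_{\theta'})\gtrsim1$ by Lemma \ref{l:lik} (c) and (d). For the other classes this quantity is bounded. Moving $U$ from $S'$ to $S''$ cannot increase the likelihood, so
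\[
0\ge\sum\nolimits_U(\ell_{\theta''}-\ell_{\theta'})\ge cN(U)-C\Lambda-CD(U).
\]
Again $N(U)\lesssim\Lambda$.

In both cases, each side of $(j,e)$ contains more exceedances of $S$ than $N(S\triangle A)$. Both parts of $A$ therefore contain observations, and are charged.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:rate}}\label{p:main}

\emph{Growing.} Start with $S=A=\R^d$. As long as $A$ is not pure, apply Proposition \ref{pr:split}, and match the children of $S$ with the two parts of $A$. Their symmetric differences are contained in $(S\triangle A)\cup U$, so the hypothesis of the proposition is preserved, with a larger constant. A cut of $\mathcal C$ is used at most once on each branch, because it must leave two charged boxes. The process thus stops at depth at most $J$, and all constants stay bounded. It defines a subtree $T^\circ$ of $T_{\max}$ with at most $2^J$ leaves, which proves (i). This construction is also valid under \eqref{eq:B}.

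\emph{Pruning.} Every split of $T^\circ$ has gain $\gtrsim n_K$, which exceeds $\lambda$ if $\lambda\le c_0n_K$. No internal node of $T^\circ$ can then be a leaf of $\widehat T$, so $\widehat T$ contains $T^\circ$.

Let $S$ be a leaf of $T^\circ$, matched with a pure box $A$ of class $a$. Then $N(S)\asymp n_a$ and $\oN_a(S)\lesssim\Lambda$. Let $S_1,\dots,S_q$ be the leaves of $\widehat T$ inside $S$, and let $\varrho_l=\varrho(\widehat\theta(S_l),\theta_a^*)$. They are leaves of a tree with at most $q+J$ leaves. Summing \eqref{eq:star}, and using \eqref{eq:event} and $\oN_a^2/N\le\oN_a$, we obtain
\begin{equation}\label{eq:sum}
\sum_{l=1}^q\{H_a(S_l)+N(S_l)\varrho_l^2\}\lesssim q\Lambda+n_a\omega^2 .
\end{equation}
Collapsing these leaves into $S$ does not improve the penalized criterion, so $\lambda(q-1)\le\sum_lH_a(S_l)$. If $\lambda\ge C_0\Lambda$ with $C_0$ large and $q\ge2$, the term $q\Lambda$ in \eqref{eq:sum} can be absorbed. In all cases,
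\[
\lambda(q-1)\lesssim n_a\omega^2 ,
\]
with a constant that does not depend on $C_0$. Under the condition of (ii), this forces $q=1$. Under the condition of (iii), it gives $q\Lambda\lesssim\Lambda+n_a\omega^2$.

\emph{Risk.} Let $g$ be equal to $\varrho_l^2$ on $S_l$ and to $0$ outside $S$. Each set $\{g>y\}$, $0<y<1$, is a union of leaves, so $\nu(g>y)\lesssim N(g>y)+q\Lambda$ by \eqref{eq:event}. Integrating over $y$ and using \eqref{eq:sum}, we get $\int g\,\dd\nu\lesssim\Lambda+n_a\omega^2$. On $S_l$, we have $|\widehat\gamma_{\widehat T}-\gamma_a|\lesssim\varrho_l+\psi$ by Lemma \ref{l:lik} (b). By \eqref{eq:nu},
\[
\int_{S\cap A}(\widehat\gamma_{\widehat T}-\gamma_0)^2\dd\PP_\X\lesssim\Lambda/n_a+\omega^2+\psi^2 .
\]
Finally, the error is bounded, and
\begin{equation}\label{eq:mass}
\PP_\X(S\setminus A)\lesssim\nu(S\setminus A)/n_K\lesssim\Lambda/n_K .
\end{equation}
Summing over the leaves of $T^\circ$ proves (iii).

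For Corollary \ref{cor:rate}, the chosen threshold gives
\[
\psi^2=\frac\Lambda{n_K}=\Big(\frac\Lambda n\Big)^{2\beta/(r+2\beta)},\qquad\frac{n_1\psi^2}{n_K}=\Big(\frac\Lambda n\Big)^{(1+2\beta-r)/(r+2\beta)} .
\]
Since $\omega\lesssim\psi$, and $\omega=0$ for proportional tails, both $\varepsilon$ and $n_1\omega^2/n_K$ tend to $0$ with $\Lambda/n$. \qed

\subsection{Proof of Proposition \ref{pr:nec}}\label{p:nec}

Choose one point in each of the intervals into which $\mathcal C$ divides each axis. This selects one point in each cell. Let $(X^{(1)},\dots,X^{(d)})$ be uniform on the points selected in the charged cells of $B$. Given these covariates, let $X^{(d+1)}\in\{0,1\}$ be equal to $1$ with probability $\pi\in(0,1/2)$ on $R_a$, and with probability $1/2$ elsewhere. Assumption \ref{a:over} holds with $\kappa=2^{-J}\pi$. Here $\omega=0$ and $\theta_a^*=\theta_a^0$. The constants below do not depend on $\pi$, and $n$ is large.

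Since $B$ is a peak, class $a$ is charged in the lowest and in the highest layer of $B$ in each direction. An admissible cut on one of the first $d$ covariates therefore leaves $\gtrsim n_a$ exceedances in each child. By \eqref{eq:star}, its gain is $\lesssim n_b^2/n_a+\Lambda\lesssim n_b^2/n_a$. The same bound holds for $H_a$ at the root.

Let $S''=\{x^{(d+1)}>0\}$. Then $N(S'')\lesssim\pi n_a$ and $\oN_a(S'')\gtrsim n_b$. The function $W(v)=\log(1+\ee^v)$ is $1$-Lipschitz, with $P_\x W=\gamma_0(\x)$. Thus
\[
\sum\nolimits_{S''}(\gamma_a-W)\ge\delta\,\oN_a(S'')-D(S'')\gtrsim n_b,
\]
because $D(S'')\lesssim\sqrt{n_a\Lambda}=o(n_b)$. Using the parameter $(0,\alpha_a+h)$ with $h>0$ small,
\[
H_a(S'')\ge\sum\nolimits_{S''}\{\log(1+h\gamma_a)-hW\}\ge c\,hn_b-Ch^2\pi n_a .
\]
The best $h$ is of order $n_b/(\pi n_a)$, which tends to $0$, and it gives $H_a(S'')\gtrsim n_b^2/(\pi n_a)$. If $\pi$ is small enough, the cut on $X^{(d+1)}$ has the largest gain. \qed

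\subsection{Proof of Theorem \ref{th:neg}}\label{p:neg}

\textbf{The model.} Assumption \ref{a:tail} becomes stronger when $\beta$ increases. We may therefore increase $\beta$ slightly, so that $\beta\neq\gamma_1$ and still $\zeta=(r-1-2\beta)/\beta>0$. Put $\alpha'=(1+\beta)\alpha_1$. Let $X^{(1)}$ be uniform on $\{1,2\}$. Independently, let $X^{(2)}$ be equal to $0$ with probability $1/2$, and uniform on $(0,1)$ otherwise. With $b_k(z)$ the $k$th binary digit of $z$, let
\[
w(z)=\frac14+\frac14\sum_{k\ge1}\frac{b_k(z)}{k^2}\in\Big[\frac14,\frac23\Big],
\]
and, for $y\ge1$,
\[
\oF(y\mid1,z)=\{1-w(z)\}y^{-\alpha_1}+w(z)y^{-\alpha'},\qquad\oF(y\mid2,z)=y^{-\alpha_2}.
\]
The four assumptions hold with $\mathcal C=\{(1,1)\}$. In this proof constants may depend on the model, and $u_0$ is chosen so that $\psi$ is small. Every node is a simple box.

Let $P^0$ and $P'$ be the laws of $V$ for Pareto tails with exponents $\alpha_1$ and $\alpha'$. We apply Lemma \ref{l:event} a second time, with the label of the mixture component added as a third covariate. This is legitimate, since its proof uses only the exponential tails of $V$. For an interval $I$, let $p_I=\PP_\X(\{1\}\times I)$, and let $w_I$ be the mean of $w(X^{(2)})$ given $X^{(2)}\in I$. Uniformly in $I$, and in functions $g$ for which $|g(0)|$ and the Lipschitz constant are bounded, we obtain
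\begin{equation}\label{eq:mix}
\sum\nolimits_{\{1\}\times I}g=n_1p_I\{(1-w_I)P^0g+\psi w_IP'g\}+O(\sqrt{n_1p_I\Lambda}+\Lambda).
\end{equation}
By Remark \ref{r:unif}, all these bounds hold simultaneously for the thresholds considered, with probability tending to one. The uniform empirical distribution function $G_n$ satisfies $\PP\{\sup_tG_n(t)/t\ge x\}=1/x$ for $x\ge1$ \citep{Daniels}. We may thus also assume that $N(R_2)\le\Lambda n_2$ for all $u\ge1$. Finally, the derivatives \eqref{eq:score} give $P^0\nabla\ell_{\theta_1^0}=0$ and
\begin{equation}\label{eq:Pprime}
P'\nabla\ell_{\theta_1^0}=(\alpha'-\alpha_1)\Big(-\frac1{1+\alpha'},\ \frac1{\alpha_1\alpha'}\Big).
\end{equation}

\medskip\noindent\textbf{Step 1: the first covariate is used only in thin nodes.}
Let $S=\{1,2\}\times I$ be a node that is split on $X^{(1)}$. Write $|I|$ for the length of $I\cap[0,1]$, and $N_2=N(\{2\}\times I)$, so that $N_2\ge m\ge1$. We claim that
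\begin{equation}\label{eq:thin}
n_1\psi^2|I|\le C_*\Lambda^5N_2
\end{equation}
for a large constant $C_*$. Suppose not. Then $|I|\ge1/n$ and $N(\{1\}\times I)\gtrsim n_1|I|$. By \eqref{eq:star}, both $\widehat\theta=\widehat\theta(S)$ and $\theta'=\widehat\theta(\{1\}\times I)$ are within $O(\psi)$ of $\theta_1^0$. Since $L(S)\ge\sum_S\ell_{\theta'}$, the gain of the cut on $X^{(1)}$ is at most
\begin{equation}\label{eq:G1}
H_2(\{2\}\times I)+\sum\nolimits_{\{2\}\times I}(\ell_{\theta_2^*}-\ell_{\theta'})\lesssim N_2+\Lambda\lesssim\Lambda N_2 .
\end{equation}

The middle third of $I\cap[0,1]$ contains a dyadic interval of length at least $|I|/12$. Let $I_-$ and $I_+$ be its left and right halves, of length $l=2^{-k}\asymp|I|$, and write $w_\pm=w_{I_\pm}$. Then $p_{I_\pm}=l/4$ and $w_+-w_-=1/(4k^2)\gtrsim\Lambda^{-2}$. The function $g=\partial_s\ell_{\widehat\theta}$ is bounded and Lipschitz, and $|P'g|\gtrsim1$ by \eqref{eq:Pprime}. Let $\Sigma_\pm$ be its sum over $\{1,2\}\times I_\pm$. By \eqref{eq:mix},
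\[
(1-w_-)\Sigma_+-(1-w_+)\Sigma_-=\frac{n_1l\psi}4(w_+-w_-)P'g+O(\sqrt{n_1l\Lambda}+N_2).
\]
Since \eqref{eq:thin} fails, the remainder is $O(C_*^{-1/2})$ times the main term. Hence $\max|\Sigma_\pm|\gtrsim n_1l\psi\Lambda^{-2}$.

Consider the cuts of $S$ at the three endpoints of $I_-$ and $I_+$. Each of $\Sigma_\pm$ is the difference of the sums of $g$ over two of their right children. One of these right children $S''$ therefore satisfies $|\sum_{S''}g|\gtrsim n_1l\psi\Lambda^{-2}$. It does not meet $\{x^{(2)}=0\}$, so $N(S'')\lesssim n_1l$. Each child of this cut covers a third of $I\cap[0,1]$, and so has at least $cn_1|I|\ge N_2\ge m$ exceedances. The cut is thus admissible.

Keep the parameter $\widehat\theta$ in the left child, and use $\widehat\theta+(h,0)$ in $S''$. Since $\partial_s^2\ell$ is bounded, the gain is at least $h\sum_{S''}g-Ch^2n_1l$. Take for $h$ a small multiple of $\psi\Lambda^{-2}$, with the sign of $\sum_{S''}g$. The gain is then
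\[
\gtrsim n_1l\psi^2\Lambda^{-4}\gtrsim C_*\Lambda N_2 .
\]
For large $C_*$, this exceeds \eqref{eq:G1}, which is a contradiction. So \eqref{eq:thin} holds.

\medskip\noindent\textbf{Step 2: thresholds with $\psi^\zeta\le\Lambda^{-7}$.}
The nodes that are split on $X^{(1)}$ are disjoint. By \eqref{eq:thin}, their intervals have total length
\[
\lesssim\frac{\Lambda^5N(R_2)}{n_1\psi^2}\le\frac{\Lambda^6n_2}{n_1\psi^2}=\Lambda^6\psi^\zeta\le\frac1\Lambda .
\]
For $z\in(0,1)$ outside these intervals, $(1,z)$ and $(2,z)$ lie in the same leaf of $T_{\max}$. Each of the two segments $\{a\}\times(0,1)$ carries the density $1/4$. A function that is constant on the leaves thus has squared error at least $\{1-O(1/\Lambda)\}(\gamma_1-\gamma_2)^2/8$. For large $p$, this proves (i), and also (ii) for these thresholds.

\medskip\noindent\textbf{Step 3: thresholds with $\psi^\zeta>\Lambda^{-7}$.}
Now $u$ is at most a power of $\log n$. Let $S$ be any node containing the point $(1,0)$, which has probability $1/4$, and let $I$ be its second side. For large $n$,
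\[
N(S)\asymp n_1,\qquad\oN_1(S)+\sqrt{n_1\Lambda}\lesssim n_1\psi^2,\qquad D_1(S)\lesssim n_1\psi .
\]
By \eqref{eq:star}, $\widehat\theta(S)$ is within $O(\psi)$ of $\theta_1^0$, so it solves the likelihood equations. On the segment between these two points, $N(S)^{-1}\sum_S\nabla^2\ell_\theta=-\mathcal I(\alpha_1)+O(\psi)$, where $\mathcal I$ is the matrix \eqref{eq:fisher}. Taylor's formula and \eqref{eq:mix}, applied to $\nabla\ell_{\theta_1^0}$, give
\[
\widehat\theta(S)-\theta_1^0=\frac{n_1p_Iw_I}{N(S)}\,\psi\,\mathcal I(\alpha_1)^{-1}P'\nabla\ell_{\theta_1^0}+O(\psi^2).
\]
The first factor is of order one. By \eqref{eq:Pprime}, the $\alpha$-coordinate of $\mathcal I(\alpha_1)^{-1}P'\nabla\ell_{\theta_1^0}$ is
\[
\frac{(\alpha'-\alpha_1)(1+\alpha_1-\alpha')}{\det\mathcal I(\alpha_1)\,(\alpha_1+1)(\alpha_1+2)\,\alpha'(\alpha'+1)},
\]
which is not zero because $\beta\ne\gamma_1$. Hence $|\widehat\gamma(S)-\gamma_1|\gtrsim\psi>\Lambda^{-7/\zeta}$ if $u_0$ is large. Applying this to the leaf of $T$ that contains $(1,0)$ proves (ii). \qed

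\subsection{Proof of Theorem \ref{th:guard} and Corollary \ref{cor:hill}}\label{p:guard}

Construct $T^\circ$ as in Section \ref{p:main}. Let $S$ be one of its leaves, matched with a pure box $A$ of class $a$. Let $\widetilde S$ be either $S$ or a child of $S$ under any cut, with $N(\widetilde S)\ge m$. By \eqref{eq:star}, Lemma \ref{l:lik} (b) and \eqref{eq:B},
\[
|\widehat\gamma(\widetilde S)-\gamma_a|\lesssim\sqrt{\Lambda/m}+\omega+\psi\ll\tau .
\]
Thus $S$ has no admissible cut, and $T_{\max}=T^\circ$. Since $\tau\le\delta/2$, the same bound shows that two leaves are merged exactly when they have the same class. Up to a null set, $\widehat R_a\triangle R_a$ is contained in the union of the sets $S\setminus A$. Together with \eqref{eq:mass}, this proves Theorem \ref{th:guard}.

In the setting of Corollary \ref{cor:hill}, $n_K=n^{1-o(1)}$ and $\varepsilon$ is bounded by a negative power of $\log n$. So \eqref{eq:B} holds for large $n$. Let $W_i=\log(Y_i/u)=\log(1+\ee^{V_i})$, a $1$-Lipschitz function of $V_i$. Each set $S\setminus A$ is a union of at most $J$ simple boxes, each with $O(\Lambda)$ exceedances. By Lemma \ref{l:event}, the sum of the $W_i$ over such a box is $O(\Lambda)$. There is therefore a deterministic integer $q\lesssim\Lambda$ that bounds both the number of exceedances in $\widehat R_a\triangle R_a$ and the sum of their $W_i$.

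Let $W_{(1)}\ge W_{(2)}\ge\dots$ be the ordered values in the true class $R_a$, and let
\[
Z_j=\sum_i(W_{(i)}-W_{(j+1)})_+=\sum_{i\le j}i\,(W_{(i)}-W_{(i+1)}),
\]
so that $\gamma_a^{\rm or}=Z_k/k$. For large $n$, we have $q<k$ and $N(R_a)>2k$. The $(k+1)$th largest value in $\widehat R_a$ lies between $W_{(k+q+1)}$ and $W_{(k-q+1)}$. For every $x\ge0$, the sums of $(W_i-x)_+$ over $\widehat R_a$ and over $R_a$ differ by at most $q$. Hence
\begin{equation}\label{eq:sand}
Z_{k-q}-q\le k\widetilde\gamma_a\le Z_{k+q}+q .
\end{equation}

The hazard rate of $\log Y$ given $\X\in R_a$ is a weighted average of the conditional hazard rates. At $\log y$, it thus equals $\alpha_a+O(y^{-\beta\alpha_a})$. Moreover $y^{-\alpha_a}=O_\PP(k/n)$ at the $(2k+1)$th largest response of the class. Transforming by the cumulative hazard and using R\'enyi's representation, as in \citep{BT}, we get
\[
i\,(W_{(i)}-W_{(i+1)})=\gamma_aE_{a,i}\{1+O_\PP((k/n)^\beta)\}\qquad\text{uniformly in }i\le2k,
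\]
where the $E_{a,i}$ are standard exponential variables, independent over $a$ and $i$. Thus $Z_{k+q}-Z_{k-q}=O_\PP(q)$, and \eqref{eq:sand} gives $\widetilde\gamma_a-\gamma_a^{\rm or}=O_\PP(\Lambda/k)$. Also,
\[
\gamma_a^{\rm or}=\frac{\gamma_a}k\sum_{i\le k}E_{a,i}+O_\PP\big((k/n)^\beta\big).
\]
The limit law follows from the central limit theorem. The bound in $L^2$ follows as well, because $\PP_\X(\widehat R_a\triangle R_a)\le n^{-1+o(1)}$. \qed

\section{Technical lemmas}

Let $P_a^0$ be the law of $V$ when $\log(Y/u)$ is exponential with mean $\gamma_a$.

\begin{lemma}\label{l:coup}
If $\psi$ is small enough, then for $\x\in R_a$, we have $\mathcal W(P_\x,P_a^0)\lesssim\psi$ and $P_\x(|V|>v)\le C\ee^{-v/C}$ for all $v>0$. In particular, $\mathcal W(P_a,P_a^0)\lesssim\psi$ and $\omega\lesssim\psi$.
\end{lemma}

\begin{proof}
Given $\X=\x$ and $Y>u$, the variable $W=\log(Y/u)$ has a hazard rate $h$ with $|h-\alpha_a|\le M\psi$. The variable $E=\int_0^Wh$ is standard exponential, and $W^0=\gamma_aE$ satisfies $|\log(W/W^0)|\lesssim\psi$. We have $V=\log(\ee^W-1)$, while $V^0=\log(\ee^{W^0}-1)$ has law $P_a^0$. The derivative of $\log(\ee^w-1)$ with respect to $\log w$ is at most $1+w$. Hence $|V-V^0|\lesssim\psi(1+E)$. It remains to note that $\PP(V^0>v)\le\ee^{-\alpha_av}$ and $\PP(V^0<-v)\le\alpha_a\ee^{-v}$, and that $P_a$ is a mixture of the $P_\x$.
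\end{proof}

\begin{lemma}\label{l:lik}
If $\psi$ is small enough, the following holds for $\theta,\theta'\in\Theta$.
\begin{enumerate}
\item[(a)] The function $\ell_\theta-\ell_{\theta'}$ has Lipschitz constant $\lesssim\varrho(\theta,\theta')$.
\item[(b)] $\varrho(\theta_a^*,\theta_a^0)\lesssim\psi$ and $\mathcal K_a(\theta)\gtrsim\varrho(\theta,\theta_a^*)^2$.
\item[(c)] If $|s|,|s'|\le1$, then $|P(\ell_\theta-\ell_{\theta'})|\lesssim\varrho(\theta,\theta')$ for $P$ any of the laws $P_\x$ or $P_a$.
\item[(d)] If $a<b\le b'$ and $\x\in R_{b'}$, then $P_\x(\ell_{\theta_b^*}-\ell_{\theta_a^*})\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varsigma(v)=\ee^v/(1+\ee^v)$. The derivative $\partial_v\ell_\theta=-(1+\alpha)\varsigma(v-s)$ is bounded and Lipschitz in $\theta$, which gives (a). Next,
\begin{equation}\label{eq:score}
\partial_s\ell_\theta=-1+(1+\alpha)\varsigma(v-s),\qquad\partial_\alpha\ell_\theta=\frac1\alpha-\log(1+\ee^{v-s}).
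\end{equation}
These derivatives are $O(1+|v|)$ for $|s|\le1$, which gives (c).

For (b), the entries of $\nabla^2\ell_\theta(v)$ are Lipschitz in $(v,\theta)$, and $P_a^0\nabla^2\ell_{\theta_a^0}=-\mathcal I(\alpha_a)$, where
\begin{equation}\label{eq:fisher}
\mathcal I(\alpha)=\begin{pmatrix}\alpha/(\alpha+2)&-1/(\alpha+1)\\-1/(\alpha+1)&1/\alpha^2\end{pmatrix}
\end{equation}
is positive definite. By Lemma \ref{l:coup}, there is a ball of fixed radius around $\theta_a^0$, contained in $\Theta$, on which $P_a^0\ell_\theta$ and $P_a\ell_\theta$ are uniformly strongly concave.

The quantity $P_a^0(\ell_{\theta_a^0}-\ell_\theta)$ is a Kullback--Leibler divergence in the identifiable family of densities $\exp\{v+\ell_\theta(v)\}$. Outside the ball it is bounded away from $0$, uniformly in $\alpha_a$. For bounded $s$, this follows from compactness. For large $|s|$, it follows from Pinsker's inequality, since $s$ is a location parameter. This divergence is therefore $\gtrsim\varrho(\theta,\theta_a^0)^2$ everywhere. By (a) and Lemma \ref{l:coup},
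\[
P_a(\ell_{\theta_a^0}-\ell_\theta)\ge c\,\varrho(\theta,\theta_a^0)^2-C\psi\,\varrho(\theta,\theta_a^0).
\]
So $\theta_a^*$ lies within $O(\psi)$ of $\theta_a^0$, and $\mathcal K_a\gtrsim1$ outside the ball. Inside the ball, the bound on $\mathcal K_a$ follows from strong concavity.

For (d), the quantity $P^0_{b'}(\ell_{\theta_b^0}-\ell_{\theta_a^0})=\log(\alpha_b/\alpha_a)-(\alpha_b-\alpha_a)\gamma_{b'}$ is decreasing in $\gamma_{b'}$. It is thus at least its value for $b'=b$, which is a divergence of order one. By (a), (b), (c) and Lemma \ref{l:coup}, it differs from $P_\x(\ell_{\theta_b^*}-\ell_{\theta_a^*})$ by $O(\psi)$.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $\X$ be centered Gaussian, with a covariance matrix whose eigenvalues lie in $[1/M,M]$. Then Assumption \ref{a:over} holds with a constant $\kappa$ that depends only on $M$ and $\mathcal C$.
\end{lemma}

\begin{proof}
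Given $X^{(j)}=t$, the other covariates that appear in $\mathcal C$ form a Gaussian vector of dimension at most $J$. Its mean is $O(|t|)$ and its covariance has eigenvalues in $[1/M,M]$. Since cells have nonempty interior, $\PP(\X\in Q\mid X^{(j)}=t)\ge c\exp(-Ct^2)$ for $t\in Q_j$. This bounds $\PP(\X\in Q)$ from below. If $e$ is finite, integrate over $I\cap[e-1,e+1]$, which carries a fixed fraction of the probability of $I$. If $I=(t,\infty)$, integrating over $(t_+,t_++1)$ gives the lower bound $c\exp(-Ct_+^2)$, while $\PP(X^{(j)}\in I)\le\exp\{-t_+^2/(2M)\}$. The case $e=-\infty$ is symmetric.
\end{proof}

\end{document}
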